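# The Exact Value of Transfer Learning in Information Criteria-based Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a source task can raise the probability of selecting a relevant feature when it is not allowed to do harm. The setting is linear regression with $n$ observations and $k$ correlated Gaussian features, where $n$ is large and $k/n$ is bounded away from one. The baseline keeps a feature if deleting it from the full model increases Mallows' Cp or a similar criterion. We convert any library of transfer estimators into a new selection rule. For all coefficients and all task dissimilarities, the rule selects a superfluous feature with exactly the baseline probability, and a relevant feature with strictly larger probability. Each unit of prediction error saved by the best estimator in the library acts as one extra observation. When the regression of the feature on the other features is known, the effective sample size rises from $n-k+1$ to $n$ minus that estimator's standardized loss. We prove that this exchange rate is optimal. Over any star-shaped class of dissimilarities of radius at most $e^{\sqrt{n-k}}$, the best effective sample size is, to first order, $n$ minus the minimax estimation risk of the class. We also give the formula when feature correlations are unknown and are learned from source rows.

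## 1. Introduction

Information criteria such as Mallows' Cp (Mallows, 1973) often miss weak features when observations are few relative to the number of candidates. Data from a related task can help. However, the similarity of the tasks is unknown, and a poor source can hide relevant features or promote superfluous ones.

Chen, Sahinidis and Gao (2021) studied this question through TLCp, a Cp criterion with parameters shared between tasks. They asked for two improvements over Cp: *accuracy*, meaning smaller mean squared error, and *stability*, meaning a higher probability of selecting each relevant feature. Their guarantees require orthogonal predictors, a small dissimilarity, and tuning parameters that depend on the dissimilarity. Two questions remain. Can stability be improved substantially with no assumption on the source coefficients? And how much stability does a given gain in accuracy provide?

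Much more is known about accuracy. Transfer estimators attain optimal rates (Li, Cai and Li, 2022), and some dominate the unshrunk target estimator for every source (Chen, Owen and Shi, 2015; Wang and Lin, 2026). For testing, external data cannot add power under strict error control when an optimal test already exists (Kopp-Schneider et al., 2020). The tests of Hoff and Yu (2019) and Sengupta and Janson (2024) improve on the $t$-test for favorable coefficients, but no test can do so for all coefficients in a fixed design.

Random designs offer more room. Brown (1990) and Spiess (2017) showed that shrinking nuisance coefficients improves the estimate of a single coefficient. Marden and Perlman (1980) characterized the admissible invariant tests for means with random covariates.

Closest to our work are conditional randomization tests (Candès et al., 2018; Huang and Janson, 2020; Liu et al., 2022). Katsevich and Ramdas (2022) related their local power to prediction error in fixed dimension. Wang and Janson (2020) computed it for three particular statistics when $k$ is proportional to $n$, and bounded it for one statistic with finitely many unlabeled rows. These tests can be less powerful than the $t$-test, and the cited results do not identify the optimal power over a class of nuisance coefficients.

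This paper makes three contributions. (1) We turn arbitrary transfer estimators, including TLCp, into a selection rule with no negative transfer (Theorem 4). (2) We show that this rule converts saved prediction error into effective sample size at rate one (Theorem 5). (3) We prove a matching converse, which equates the minimax selection problem with a minimax estimation problem (Theorem 6). In particular, excluding negative transfer costs nothing to first order.

Section 2 gives the setting, and Section 3 analyzes Cp under a random design. Section 4 presents the rule and the main theorems. Section 5 gives examples and extensions, and Section 6 concludes. All proofs are in the appendix.

## 2. Background

### 2.1 Preliminaries

The target data satisfy $y=X\beta+\sigma\varepsilon$, where $X$ is $n\times k$ and $\varepsilon\sim\mathcal N(0,I_n)$. Fix a feature $j$. It is *superfluous* if $\beta_j=0$ and *relevant* otherwise. Let $x$ be its column and let $Z$ contain the other $q=k-1$ columns. Put $N=n-q$.

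We set aside $m$ rows $(\tilde x,\tilde Z)$ of the source design and do not use their responses. We condition on $Z$, assumed to have rank $q$, and on $\tilde Z$. Our assumption on the design is
$$
x=Za+\tau\xi,\qquad \tilde x=\tilde Za+\tau\tilde\xi, \tag{1}
$$
where $\xi,\tilde\xi,\varepsilon$ are independent standard normal vectors. The parameters $\beta$, $a$, $\sigma>0$ and $\tau>0$ are unknown. If all rows are i.i.d. $\mathcal N(0,\Sigma)$ with an unknown positive definite $\Sigma$, then (1) holds for every $j$.

We also cover the case of *known $a$*, which needs no rows to be set aside. Independent centered features, for which $a=0$, are an example.

The regression of $y$ on $Z$ alone has coefficient vector and noise variance
$$
\mu=\beta_{-j}+\beta_ja,\qquad \sigma_j^2=\sigma^2+\beta_j^2\tau^2 .
$$
The strength of feature $j$ is its partial correlation $\rho=\beta_j\tau/\sigma_j$. We also write $t=\rho/\sqrt{1-\rho^2}=\beta_j\tau/\sigma$. Throughout, $Y$ and $Y'$ are independent standard normal variables.

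### 2.2 Mallows' Cp

Let $T$ be the $t$-statistic of feature $j$ in the full model. It has $N-1$ degrees of freedom. Deleting the feature changes Cp by $T^2-2$. More generally, a penalty of $\lambda$ per feature gives the *Cp rule*
$$
\text{select } j \iff T^2>\lambda .
$$
This rule coincides with exhaustive minimization of Cp when the columns are orthogonal (Chen, Sahinidis and Gao, 2021, Section 3). For correlated columns, our baseline is this deletion rule rather than exhaustive search.

We write $\Pr^{Cp}\{j\}$ for its selection probability, and $\alpha$ for the value of that probability when $\beta_j=0$. Let
$$
\Pi(b)=\mathbb P\{(b+Y)^2>\lambda\}.
$$

### 2.3 Transfer Learning

A *library* is a list of $L$ estimators $\hat\mu_1,\dots,\hat\mu_L$ of $\mu$. Each is an arbitrary measurable function of $Z$, $\tilde Z$, a target response vector, and any source data or random seeds independent of $(\xi,\tilde\xi,\varepsilon)$. We assume nothing about the source responses. An example is TLCp, run without feature $j$ over a grid of tuning parameters.

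Let $G=Z^\top Z$ and $\tilde G=\tilde Z^\top\tilde Z$. Define
$$
H=G(G+\tilde G)^{-1}\tilde G,\qquad p=\operatorname{tr}(G^{-1}H),\qquad
\mathcal L(\hat\mu)=\frac{(\hat\mu-\mu)^\top H(\hat\mu-\mu)}{\sigma_j^2}. \tag{2}
$$
For known $a$, set $H=G$. Then $p=q$, and $\mathcal L$ is the usual standardized prediction loss.

In all cases least squares has expected loss $p$, so $p-\mathcal L$ measures the accuracy gained over it. For i.i.d. Gaussian rows, $p$ is the sum of $m$ out of $n+m$ exchangeable leverages, so its mean is $qm/(n+m)$.

## 3. Analysis of Mallows' Cp with Random Design

Choose $B$ such that $B^\top GB=I$ and $B^\top\tilde GB=\operatorname{diag}(l_i^2)$, with $l_1\ge\dots\ge l_q\ge0$. Let $d$ be the number of positive $l_i$. The columns $U_i$ of $U=ZB$ are orthonormal, as are the vectors $\tilde U_i=(\tilde ZB)_i/l_i$ for $i\le d$. Put
$$
\gamma_i=\frac{l_i}{\sqrt{1+l_i^2}},\qquad \gamma_i'=\sqrt{1-\gamma_i^2},\qquad \Gamma=\operatorname{diag}(\gamma_i),\qquad\Gamma'=\operatorname{diag}(\gamma_i').
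$$
Then $B^\top HB=\Gamma^2$ and $p=\sum_i\gamma_i^2$.

Fix a center $\tilde\mu$, for instance a source estimate on which we condition. Define the statistics
$$
v_i=\gamma_iU_i^\top x-\gamma_i'\tilde U_i^\top\tilde x\quad(i\le d),\qquad w=U^\top(y-Z\tilde\mu),
$$
and set $v_i=0$ for $i>d$. For known $a$, take $d=q$, $\Gamma=I$ and $v=U^\top(x-Za)$.

Let $x_0,y_0\in\mathbb R^N$ be the coordinates of $x,y$ in an orthonormal basis of the orthogonal complement of the columns of $Z$. The standardized *task dissimilarity* is
$$
\theta=B^{-1}(\mu-\tilde\mu)/\sigma_j .
$$

**Lemma 1.** *Write $y_0=\sigma_jz_0$ and $w=\sigma_j(\theta+z)$. The pairs $(x_{0i}/\tau,z_{0i})$ for $i\le N$, the pairs $(v_i/\tau,z_i)$ for $i\le d$, and the variables $z_i$ for $i>d$ are independent and Gaussian, with standard marginals. The pairs have correlations $\rho$ and $\gamma_i\rho$, respectively. Hence, after dividing $x_0$ and $v$ by $\tau\sqrt{1-\rho^2}$, we may write*
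$$
x_0=tz_0+\xi_0,\qquad v_i=t(\Gamma z+\Gamma'z')_i+\xi_{1i}\quad(i\le d), \tag{3}
$$
*where $z_0,z,z',\xi_0,\xi_1$ are independent standard normal vectors.*

In these coordinates
$$
T=\frac{A_0}{V},\qquad A_0=\frac{\langle x_0,y_0\rangle}{\|y_0\|},\qquad V^2=\frac{\|x_0\|^2-A_0^2}{N-1}.
$$
By (3), $T$ has noncentrality $t\|z_0\|$ given $y$. For fixed $\lambda$ it follows that
$$
\Pr{}^{Cp}\{j\}=\Pi(\rho\sqrt N)+o(1).
$$
Thus Cp has effective sample size $N$.

Cp ignores $v$, which carries signal in the unknown direction $\Gamma z$. Since $z=w/\sigma_j-\theta$, estimating that direction amounts to estimating $\theta$. This is the link between accuracy and stability.

The randomness of $x$ is essential. In a fixed design the $t$-test is uniformly most powerful unbiased (Lehmann and Romano, 2005, Chapter 5), and a source with fixed parameters is only a randomization device. Theorem 4 below would then be false.

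## 4. Certified Transfer Approach for Feature Selection

Fix $C_0\ge1$ and put $M=N^{1/20}$. We assume throughout that
$$
q\le C_0N,\qquad p\ge3,\qquad 1\le\lambda\le M,\qquad L\le e^{\sqrt N}. \tag{4}
$$
Unless stated otherwise, "large $N$" means $N\ge N_0(C_0)$, and $o(1)$ is uniform over all problems satisfying (4).

### 4.1 Certified Transfer with Mallows' Cp

Let $\hat\sigma=\|y_0\|/\sqrt N$. Let $V_0$ be independent of $Y,Y'$, with $(N-1)V_0^2\sim\chi^2_{N-1}$. Define $c'$ by
$$
\mathbb P\{|Y|\le c'V_0,\ |Y'|\le MV_0\}=1-\alpha .
$$

**The main rule.**

1. Draw $g\sim\mathcal N(0,I_q)$ and run the library on the perturbed response $y^+=y+\hat\sigma Ug/M$.
2. Let $e_l$ be the unit vector along $\Gamma U^\top(y^+-Z\hat\mu_l)$. If that vector is zero, use the first coordinate vector.
3. Let $\hat l$ maximize $K_l=\langle\Gamma g,e_l\rangle$. Put $h=MK_{\hat l}/\sqrt N$ and $T'=\langle v,e_{\hat l}\rangle/V$.
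4. Call the fit *certified* if $h\ge1/M$ and $\|\Gamma w\|\le e^{2\sqrt N}\hat\sigma$. In that case select $j$ when
$$
\frac{|T+hT'|}{\sqrt{1+h^2}}>c'\qquad\text{or}\qquad\frac{|T'-hT|}{\sqrt{1+h^2}}>M .
$$
Otherwise use the Cp rule.

The statistic $T'$ follows the distillation idea of Liu et al. (2022). The perturbation is the Gaussian data-splitting device, as in the coupled bootstrap of Oliveira, Lei and Tibshirani (2024). Here it estimates how well $e_l$ aligns with $\Gamma z$, without any smoothness of the estimators. The second inequality in step 4 ensures that a very large $|T|$ is never overruled.

The main rule can lose a very small amount of power through false certification. We compensate with a second rule, which shifts the acceptance interval of Cp. Such shifts appear in Hoff and Yu (2019) and Sengupta and Janson (2024). We choose ours by a James–Stein vector field.

Let $r=\langle x_0,y_0\rangle/(\|x_0\|\|y_0\|)$. Its null density is $f(r)\propto(1-r^2)^{(N-3)/2}$, and Cp selects $j$ when $|r|>r_0$, where $r_0^2=\lambda/(N-1+\lambda)$. Define $r_\pm(\omega)$ near $\omega=0$ by
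$$
r_\pm'=-\frac1{(r_+-r_-)f(r_\pm)},\qquad r_\pm(0)=\pm r_0. \tag{5}
$$

**The shifted rule.** Let $W=(w_i/\gamma_i)_{i\le3}$, let $u$ be the unit vector along $(v_i)_{i\le 3}$, and put
$$
\Omega=e^{-N^{1/3}}\,\frac{\|y_0\|\,\langle u,W\rangle}{\|y_0\|^2+\|W\|^2}.
$$
Select $j$ when $r\notin[r_-(\Omega),r_+(\Omega)]$.

**Certified transfer Cp (CTCp)** uses the shifted rule with probability $1/N$ and the main rule otherwise.

### 4.2 Stability Analysis of CTCp

The possible loss of the main rule and the gain of the shifted rule can be measured on one scale,
$$
S(\rho,\theta)=\frac{\rho^2(1-\rho^2)^{(N+1)/2}}{1+\|\Gamma\theta\|^2}.
$$

**Proposition 2.** *For large $N$, the main rule selects a superfluous feature with probability $\alpha$. For all parameters, its selection probability is at least $\Pr^{Cp}\{j\}-e^{-N^{3/4}}S(\rho,\theta)$.*

**Proposition 3.** *For large $N$, the shifted rule selects a superfluous feature with probability $\alpha$. For all parameters, its selection probability is at least $\Pr^{Cp}\{j\}+e^{-\sqrt N}S(\rho,\theta)$.*

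**Theorem 4 (no negative transfer).** *For large $N$, every library, and all $\beta,a,\sigma,\tau$,*
$$
\Pr{}^{CTCp}\{j\}=\Pr{}^{Cp}\{j\}\quad\text{if }\beta_j=0,\qquad
\Pr{}^{CTCp}\{j\}>\Pr{}^{Cp}\{j\}\quad\text{if }\beta_j\ne0 .
$$

The comparison has no remainder term. It covers arbitrarily weak or strong features and arbitrarily bad sources.

### 4.3 From Accuracy to Stability

The next theorem gives the size of the improvement. Let $\mathcal L_*=\min_l\mathcal L(\hat\mu_l)$ be the smallest realized loss among the fits in step 1. These fits use the perturbed response, which inflates the noise variance by a factor of about $1+N^{-1/10}$.

**Theorem 5 (exchange rate).** *If $\|\Gamma\theta\|\le e^{\sqrt N}$, then*
$$
\Pr{}^{CTCp}\{j\}\ \ge\ \mathbb E\,\Pi\Big((1-o(1))\,\rho\,\sqrt{N+(p-\mathcal L_*)_+}\Big)-o(1).
$$

Each unit of loss saved relative to least squares therefore adds one observation. For known $a$ we have $N+p=n$, so the effective sample size is at least $n-\mathcal L_*$ to first order. The rule finds a good member of the library by itself, so tuning requires no knowledge of the dissimilarity.

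### 4.4 Optimality of CTCp

Let $\Theta\subset\mathbb R^q$ be a nonempty class of dissimilarities. We call it *star-shaped* if $s\Theta\subset\Theta$ for $0\le s\le1$. Norm balls and sparsity classes are examples. Define
$$
\mathcal R(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E\|\Gamma(\hat\theta(\theta+z)-\theta)\|^2,\qquad
n^*(\Theta)=N+p-\mathcal R(\Theta),
$$
where $z\sim\mathcal N(0,I_q)$. Since $0\le\mathcal R(\Theta)\le p$, we have $N\le n^*(\Theta)\le n$.

**Theorem 6 (the value of a source).** *Fix $\lambda\ge1$ and $b>0$. Consider a sequence of problems satisfying (4) with $N\to\infty$, and star-shaped classes $\Theta\subset\{\|\Gamma\theta\|\le e^{\sqrt N}\}$. Let $\mathcal A$ be the set of parameters with $\theta\in\Theta$ and $|\rho|=b/\sqrt{n^*(\Theta)}$.*

*(a) Every rule that selects $j$ with probability at most $\alpha$ whenever $\beta_j=0$ satisfies*
$$
\inf_{\mathcal A}\Pr\{j\}\le\Pi(b)+o(1).
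$$

*(b) There is a library for which*
$$
\inf_{\mathcal A}\Pr{}^{CTCp}\{j\}\ge\Pi(b)-o(1).
$$
*One library achieves this simultaneously for any $e^{N^{1/4}}$ prescribed classes.*

The rules in (a) may be tailored to $\Theta$ and may lose power outside it. The rule in (b) matches them and still satisfies Theorem 4 for every $\theta\in\mathbb R^q$.

## 5. Extensions

### 5.1 Dense and Sparse Dissimilarities

Suppose that $a$ is known and $\Theta=\{\|\theta\|^2\le q\Delta\}$, with $\Delta$ fixed. By Pinsker (1980), $\mathcal R(\Theta)=q\Delta/(1+\Delta)+o(n)$. Hence
$$
n^*=n-k+\frac{k}{1+\Delta}+o(n).
$$

Suppose instead that $\mu$ and $\tilde\mu$ differ in at most $s$ coordinates. Then $\mathcal R(\Theta)=O(s\log(eq/s))$ for every design (Birgé and Massart, 2001). If $s=o(k)$, then $n^*=N+p-o(n)$, even when $\|\Gamma\theta\|$ is as large as $e^{\sqrt N}$.

For example, let $a$ be known, $k=n/2$, $s=o(k)$ and $\lambda=2$. A *critical* feature, for which $\rho^2N=2$, is selected by Cp with limiting probability about $0.50$. CTCp raises this to at least $\Pi(2)\approx0.72$. Both rules select a superfluous feature with the same probability, about $0.157$.

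### 5.2 Extension to Other Feature Selection Criteria

For large $N$, condition (4) allows $\lambda=\log n$, $\lambda=2\log\log n$ and $\lambda=2\log k$. Theorems 4 and 5 therefore also cover the Bayesian, Hannan–Quinn and risk inflation criteria.

### 5.3 Confidence Sets

Apply CTCp to $y-\beta^0x$ for each real $\beta^0$, and collect the values for which $j$ is not selected. By Theorem 4, this set covers $\beta_j$ with probability exactly $1-\alpha$. It covers each false value strictly less often than the $t$-interval does. Integrating over $\beta^0$, as in Pratt (1961), shows that its expected Lebesgue measure is strictly smaller for all parameters.

## 6. Conclusions

Under a Gaussian random design, the accuracy and the stability of transfer learning are governed by one quantity. A source is worth $p-\mathcal R(\Theta)$ additional observations for feature selection, and this full value can be obtained with no negative transfer.

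The results describe what is attainable in principle. We have not optimized the exponents in the construction, the resulting $N_0$ is very large, and we make no empirical claims. The library in Theorem 6(b) need not be computationally efficient. Non-Gaussian designs and comparison with exhaustive search under correlation remain open.

## Appendix A. Proofs of Main Results

Throughout, $N$ is large, $c=\sqrt\lambda$, and $C$ denotes positive constants depending only on $C_0$. Both rules are unchanged when $(x_0,v)$ is multiplied by a nonzero scalar. We may therefore use (3) and assume $t\ge0$ when analyzing them. Since $3\le p\le2+q\gamma_3^2$, we have $\gamma_3^2\ge1/q$.

### Proof of Lemma 1

We have $U_i^\top Za=(B^{-1}a)_i$, $\tilde U_i^\top\tilde Za=l_i(B^{-1}a)_i$ and $\gamma_i=l_i\gamma_i'$. Hence $a$ cancels from $v_i$, and
$$
v_i=\tau(\gamma_iU_i^\top\xi-\gamma_i'\tilde U_i^\top\tilde\xi),\qquad \sigma_jz_i=U_i^\top(\beta_j\tau\xi+\sigma\varepsilon).
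$$
Similarly, $x_0$ and $y_0$ are the remaining coordinates of $\tau\xi$ and $\beta_j\tau\xi+\sigma\varepsilon$. Orthonormality gives the independence and the correlations. Representation (3) follows by conditioning on $(z_0,z)$, because $(1-\gamma_i^2\rho^2)/(1-\rho^2)=1+t^2\gamma_i'^2$. ∎

### A comparison of miss probabilities

Define
$$
F_0(s)=\mathbb P\{|s+Y|\le cV_0\},\qquad F_1(s)=\mathbb P\{|s+Y|\le c'V_0,\ |Y'|\le MV_0\}.
$$
Both functions are even, nonincreasing in $|s|$, and equal to $1-\alpha$ at zero.

**Lemma 7.** *The constant $c'$ exists and satisfies $c\le c'\le c+e^{-M^2/9}$. Let $\kappa=(1+1/(2M^2))^{1/2}$. For all $s\ge0$:*

*(a) $F_1(\kappa s)\le F_0(s)$.*

*(b) $\min\{1-\alpha,\ \mathbb P(|s+Y|\le2MV_0)\}-F_0(s)\le e^{4N^{3/5}}s^2e^{-(1-N^{-1/2})s^2/2}$.*

*Proof.* Put $\epsilon=\mathbb P\{|Y'|>MV_0\}$. Splitting on the event $V_0<1/2$ gives $\epsilon\le3e^{-M^2/8}$. The density of $Y/V_0$ is at least $e^{-CM}$ on $[c,2c]$. Therefore $\epsilon<\alpha$, so $c'\ge c$ exists. It satisfies $\mathbb P\{c<|Y|/V_0\le c'\}\le\epsilon$, which gives the stated bound.

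(a) Let $\varphi$ be the standard normal density. For $0\le s\le2$,
$$
-F_0'(s)=2e^{-s^2/2}\,\mathbb E[\varphi(cV_0)\sinh(cV_0s)]\ge s\,e^{-CM}. \tag{6}
$$

Suppose first that $s\le1$. Let $E_0,E_1$ be the events defining $F_0(0),F_1(0)$. They are symmetric in $Y$ and have equal probability, so $\mathbb P(E_1\setminus E_0)=\mathbb P(E_0\setminus E_1)\le\epsilon$. A change of measure and the Cauchy–Schwarz inequality give
$$
F_1(\kappa s)-F_0(\kappa s)=e^{-\kappa^2s^2/2}\,\mathbb E[(\mathbf 1_{E_1}-\mathbf 1_{E_0})(\cosh(\kappa sY)-1)]\le C\sqrt\epsilon\,s^2 .
$$
By (6), $F_0(s)-F_0(\kappa s)\ge e^{-CM}s^2/(4M^2)$, which is at least as large.

Now let $s\ge1$ and $\kappa_1=c'/c$. Rescaling the Gaussian integral and using $\varphi(\kappa_1\,\cdot)\le\varphi(\cdot)$ gives
$$
F_1(\kappa s)\le\mathbb P\{|\kappa s+Y|\le\kappa_1cV_0\}\le\kappa_1F_0(\kappa s/\kappa_1).
$$
Marginals of log-concave functions are log-concave (Prékopa, 1973). Since $V_0$ has a log-concave density, $F_0$ is log-concave. With (6), this yields
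$$
\log\frac{F_0(s)}{F_0(\kappa s/\kappa_1)}\ge\Big(\frac\kappa{\kappa_1}-1\Big)\log\frac{F_0(0)}{F_0(1)}\ge\frac{e^{-CM}}{12M^2}\ge\log\kappa_1 .
$$

(b) For $s\le1$, use $F_0(s)\ge(1-\alpha)e^{-s^2/2}\ge1-\alpha-s^2/2$.

For $s\ge1$, note that $V_0$ is an $(N-1)^{-1/2}$-Lipschitz function of a standard normal vector and has mean at most one. A change of measure and Gaussian concentration give
$$
\mathbb P(|s+Y|\le2MV_0)\le e^{-s^2/2}\,\mathbb Ee^{2MsV_0}\le\exp\Big(-\frac{s^2}2+2Ms+\frac{2M^2s^2}{N-1}\Big).
$$
Finally, $2Ms\le s^2/(4\sqrt N)+4N^{3/5}$ and $2M^2/(N-1)\le1/(4\sqrt N)$. ∎

### Proof of Proposition 2

Measure responses in units of $\sigma_j$. Put
$$
R=\|z_0\|=\hat\sigma\sqrt N,\qquad\vartheta=\hat\sigma/M,\qquad z^+=z+\vartheta g,\qquad\zeta_l=\langle\Gamma z+\Gamma'z',e_l\rangle .
$$
Condition on the library's source data and seeds. Then each $e_l$ is a function of $(z_0,z^+)$. Let $\mathcal F$ be generated by $(z_0,z,z',g)$.

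*Step 1: the conditional law.* Let $A_1=\langle v,e_{\hat l}\rangle$. By (3), given $\mathcal F$,
$$
(A_0,A_1,V)\ \text{ has the law of }\ (tR+Y,\ t\zeta_{\hat l}+Y',\ V_0).
$$
Certification and $h$ are $\mathcal F$-measurable, and step 4 of the rule rotates $(A_0,A_1)$. When $t=0$, the conditional selection probability is therefore exactly $\alpha$.

For general $t$, Cp misses the feature with conditional probability $F_0(tR)$. If the fit is certified, the main rule misses it with conditional probability at most
$$
F_1(t\Lambda),\qquad\Lambda=\frac{R+h\zeta_{\hat l}}{\sqrt{1+h^2}}. \tag{7}
$$
Indeed, given $V$ the two rotated coordinates are independent, and a nonzero mean in the second only lowers the miss probability. A miss also implies $|A_0|\le2MV$.

*Step 2: the certificate is reliable.* Given $z_0$, the vector $g-\vartheta z$ is independent of $z^+$. Hence, given $(z_0,z^+)$,
$$
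K_l-\vartheta\zeta_l=\langle\Gamma(g-\vartheta z)-\vartheta\Gamma'z',e_l\rangle\sim\mathcal N(0,\|\Gamma e_l\|^2+\vartheta^2). \tag{8}
$$
Define the event
$$
\mathcal G=\Big\{R^2\le\tfrac98N,\quad\max_l|K_l-\vartheta\zeta_l|\le\tfrac{\sqrt N}{8M^2}\Big\}.
$$
A certified fit has $K_{\hat l}\ge\sqrt N/M^2$. On $\mathcal G$ it therefore satisfies
$$
\zeta_{\hat l}\ge\frac{7K_{\hat l}}{8\vartheta}=\frac{7hN}{8R}\ge\frac34hR .
$$
Since $(1+3h^2/4)^2\ge(1+h^2)(1+h^2/2)$, we get $\Lambda\ge R\sqrt{1+h^2/2}\ge\kappa R$. By (7) and Lemma 7(a), the main rule loses no power on $\mathcal G$.

*Step 3: the remaining loss.* Let $\mathcal B$ be the event that the fit is certified and $\mathcal G$ fails. Put $\Xi=1+(1-N^{-1/2})t^2$. By Step 1 and Lemma 7(b), the total loss of power is at most
$$
e^{4N^{3/5}}\,\mathbb E\big[t^2R^2e^{-(\Xi-1)R^2/2}\mathbf 1_{\mathcal B}\big]=e^{4N^{3/5}}Nt^2\,\Xi^{-(N+2)/2}\,\tilde{\mathbb P}(\mathcal B). \tag{9}
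$$
Here $\tilde{\mathbb P}$ is the law under which $\Xi R^2\sim\chi^2_{N+2}$, while all conditional laws given $R$ are unchanged. Note that $\Xi^{-(N+2)/2}\le e^{\sqrt N}(1+t^2)^{-(N+2)/2}$.

We bound $\tilde{\mathbb P}(\mathcal B)$ in three ways. First, by (8) and a union bound,
$$
\tilde{\mathbb P}(\mathcal B)\le\mathbb P\{\chi^2_{N+2}>9N/8\}+2Le^{-N^{4/5}/256}\le e^{-N^{4/5}/C}.
$$
Second, certification forces $\gamma_3|\theta_i+z_i|\le e^{2\sqrt N}\hat\sigma$ for $i\le3$. Hence
$$
\tilde{\mathbb P}(\mathcal B)\le\tilde{\mathbb E}\big(e^{2\sqrt N}\hat\sigma/\gamma_3\big)^3\le e^{7\sqrt N}(1+t^2)^{-3/2}.
$$
Third, it forces $1+\|\Gamma\theta\|\le1+\|z\|+e^{2\sqrt N}\hat\sigma$. Markov's inequality for the sixth moment gives
$$
\tilde{\mathbb P}(\mathcal B)\le e^{13\sqrt N}(1+\|\Gamma\theta\|^2)^{-3}.
$$

Insert the geometric mean of these three bounds into (9). Since $t^2(1+t^2)^{-(N+3)/2}=\rho^2(1-\rho^2)^{(N+1)/2}$, the result is at most $e^{-N^{3/4}}S(\rho,\theta)$. ∎

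### Proof of Proposition 3

*Step 1: the shifted intervals.* Put $\epsilon=e^{-N^{1/3}}$ and $J=e^{N^{1/4}}$, so that $\epsilon J\le N^{-2}$. We have $N^{-1/2}\le r_0\le1/2$, and $f\ge e^{-CM}$ on $[-3r_0/2,3r_0/2]$. As long as $|r_\pm\mp r_0|\le r_0/2$, equation (5) gives $|r_\pm'|\le J$. The solution therefore exists, with this bound, for $|\omega|\le\epsilon$. Also $|\Omega|\le\epsilon$.

By (5), the interval $[r_-,r_+]$ has constant $f$-mass $1-\alpha$. When $\beta_j=0$, $r$ is independent of $\Omega$. This proves the first claim.

*Step 2: an expansion of the gain.* Let $t>0$ and choose units with $\sigma=\tau=1$. Put
$$
R=\|y_0\|,\qquad b=t\|x_0\|,\qquad \psi=bR,\qquad\ell=t\|(v_i)_{i\le3}\|.
$$
By Lemma 1, $W=\ell u+W'$, where $u$, $\ell$, $W'$ and $(x_0,y_0)$ are independent. The vector $u$ is uniform on the unit sphere, $\ell/t\sim\chi_3$, and
$$
\mathbb E\|W'\|^2\le(1+t^2)(3+\|\Gamma\theta\|^2)/\gamma_3^4. \tag{10}
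$$

Let $\mathbb E_0$ denote expectation when $y_0$ is replaced by an independent standard normal vector. The likelihood ratio of the true law to this one is $e^{\psi r-b^2/2}$. The gain over Cp is therefore $\mathbb E_0[e^{-b^2/2}\Psi(\Omega)]$, where
$$
\Psi(\omega)=\int_{-r_0}^{r_0}e^{\psi r}f(r)\,dr-\int_{r_-(\omega)}^{r_+(\omega)}e^{\psi r}f(r)\,dr .
$$
By (5),
$$
\Psi'(\omega)=\frac{e^{\psi r_+}-e^{\psi r_-}}{r_+-r_-}=\psi\int_0^1e^{\psi((1-s)r_-+sr_+)}\,ds .
$$
Thus $|\log(\Psi'(\omega)/\Psi'(0))|\le\psi J|\omega|$. Integrating, for $|\omega|\le\epsilon$,
$$
\Psi(\omega)\ge\frac{\sinh(r_0\psi)}{r_0}\Big(\omega-\tfrac12\psi J\omega^2e^{\psi/N^2}\Big). \tag{11}
$$

*Step 3: averaging over $u$.* We have $\Omega=\epsilon\langle u,\Phi(W'+\ell u)\rangle$, where $\Phi(W)=RW/(R^2+\|W\|^2)$. In three dimensions,
$$
\operatorname{div}\Phi(W)=\frac{R(3R^2+\|W\|^2)}{(R^2+\|W\|^2)^2}\ge\frac{R}{R^2+\|W\|^2}.
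$$
Put $D=R^2+\|W'\|^2+\ell^2$. The divergence theorem and Jensen's inequality give
$$
\mathbb E_u\Omega\ge\frac{\epsilon\ell R}{3D}.
$$

Next, $R^2+\|W'+\ell u\|^2$ is uniform on $[D_-,D_+]$, where $D_\pm=R^2+(\|W'\|\pm\ell)^2$. Its reciprocal has mean at most $(D_+D_-)^{-1/2}$, because the logarithmic mean is at least the geometric mean. Also $\sqrt{D_+}\le\sqrt{D_-}(1+2\ell/R)$ and $D_+\ge D$. Hence
$$
\mathbb E_u\Omega^2\le\frac{\epsilon^2R(R+2\ell)}{D}.
$$

Define the weight $\mathcal W=e^{-b^2/2}R\sinh(r_0\psi)/(r_0D)$. By (11), the gain is at least
$$
\epsilon\,\mathbb E_0\Big[\mathcal W\Big(\frac\ell3-\frac{\psi(R+2\ell)e^{\psi/N^2}}{2N^2}\Big)\Big]. \tag{12}
$$

*Step 4: the negative term is small.* Put $s=\sqrt{1+t^2}\,\|x_0\|$, so that $\psi=\rho sR$. Let $Q=s^2+R^2-2r_0\psi$. Then $Q\ge(s^2+R^2)/2$.

Fix $\ell$ and $W'$. The law of $(s,R)$ weighted by $\mathcal W$ has density proportional to
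$$
s^{N-1}R^{N}e^{-Q/2}(1-e^{-2r_0\psi})/D .
$$
On each ray from the origin, both $(1-e^{-2r_0\psi})/Q$ and $1/D$ are nonincreasing. So the conditional density of $\sqrt Q$ on the ray is the $\chi_{2N+3}$ density times a nonincreasing function. Thus $Q$ is stochastically smaller than $\chi^2_{2N+3}$.

Now
$$
\psi(R+2\ell)e^{\psi/N^2}\le\rho(1+\ell)\,Q(\sqrt{2Q}+2)e^{Q/N^2},
$$
and the weighted mean of the right side is at most $CN^{3/2}(t+\ell)$.

Further, $\ell^2\mathcal W$ is nondecreasing in $\ell$. The weighted law of $\ell/t$ therefore has the density of $|Y|$ times a nondecreasing function. This gives $\mathbb E_0[\mathcal W\ell]\ge\sqrt{2/\pi}\,t\,\mathbb E_0\mathcal W$.

Consequently (12) is at least $\epsilon(1/3-CN^{-1/2})\,\mathbb E_0[\mathcal W\ell]\ge\frac\epsilon4\mathbb E_0[\mathcal W\ell]$.

*Step 5: the size of the gain.* Using $\sinh(r_0\psi)\ge r_0\psi$ and independence,
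$$
\mathbb E_0[\mathcal W\ell]\ge\mathbb E[be^{-b^2/2}]\ \mathbb E_0[R^2\ell/D].
$$
The first factor equals $t(1+t^2)^{-(N+1)/2}\,\mathbb E\chi_N$.

For the second factor, restrict to $R\ge1$ and $t\le\ell\le2t$, apply Jensen's inequality in $\|W'\|^2$, and use (10). This bounds it below by
$$
\frac{\gamma_3^4\,t}{C(1+t^2)(1+\|\Gamma\theta\|^2)} .
$$
The gain is thus at least $\epsilon\gamma_3^4S(\rho,\theta)/C\ge e^{-\sqrt N}S(\rho,\theta)$. ∎

### Proof of Theorem 4

Both component rules have null selection probability $\alpha$. By Propositions 2 and 3, the gain of CTCp over Cp is at least $(N^{-1}e^{-\sqrt N}-e^{-N^{3/4}})S(\rho,\theta)$. This is positive when $\rho\neq0$. ∎

### Proof of Theorem 5

We use the notation from the proof of Proposition 2. Let $l_*$ attain $\mathcal L_*$. For fixed parameters it is a function of $(z_0,z^+)$. Given these vectors,
$$
g\sim\mathcal N\Big(\frac{\vartheta z^+}{1+\vartheta^2},\ \frac{I}{1+\vartheta^2}\Big).
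$$
This fact, (8), a union bound and Chebyshev's inequality show that the following hold together with probability $1-o(1)$:
$$
|\hat\sigma^2-1|\le\frac1M,\qquad\|\Gamma z^+\|^2\ge p-\frac NM,\qquad\|\Gamma w\|\le e^{2\sqrt N}\hat\sigma,
$$
$$
\max_l|K_l-\vartheta\zeta_l|\le\frac{\sqrt N}{M^3},\qquad K_{l_*}\ge\frac{\vartheta\langle\Gamma z^+,e_{l_*}\rangle}{1+\vartheta^2}-\frac{\sqrt N}{M^3}.
$$
We work on this event, which is $\mathcal F$-measurable and contained in $\mathcal G$. Put $\eta=(p-\mathcal L_*)_+/N\le C_0$.

Suppose that $\eta<2/M$. On $\mathcal G$, the conditional selection probability of the main rule is at least $1-F_0(tR)$. Moreover $R\ge(1-o(1))\sqrt{N(1+\eta)}$.

Suppose that $\eta\ge2/M$. The vector $e_{l_*}$ points along $\Gamma z^+-\Delta$, where $\Delta=\Gamma B^{-1}(\hat\mu_{l_*}-\mu)$ and $\|\Delta\|^2=\mathcal L_*<\|\Gamma z^+\|^2$. Hence $\Gamma z^+$ has positive inner product with $e_{l_*}$, and lies within distance $\|\Delta\|$ of the line it spans. By Pythagoras,
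$$
\langle\Gamma z^+,e_{l_*}\rangle\ge\sqrt{\|\Gamma z^+\|^2-\mathcal L_*}\ge\sqrt{N(\eta-1/M)} .
$$
It follows that
$$
h\ge\frac{\hat\sigma\sqrt{\eta-1/M}}{1+\vartheta^2}-\frac1{M^2}.
$$
So the fit is certified and $h^2\ge\eta-o(1)$. Also $\zeta_{\hat l}\ge(h-M^{-2})\sqrt N/\hat\sigma\ge(1-o(1))hR$. Therefore
$$
\Lambda\ge(1-o(1))R\sqrt{1+h^2}\ge(1-o(1))\sqrt{N(1+\eta)}.
$$

In both cases the conditional selection probability is at least $\mathbb P\{|s+Y|>c'V_0\}$, with $s=(1-o(1))t\sqrt{N(1+\eta)}$. Since $c'V_0-c\to0$ in probability, this is at least $\Pi(s)-o(1)$, uniformly in $s$. Finally, $t\ge\rho$, and mixing in the shifted rule changes the probability by at most $1/N$. ∎

### Two lemmas on estimation

Minimax risk is an expectation, whereas selection depends on the realized loss. The next two lemmas connect these quantities.

**Lemma 8.** *Let $z,z_1$ be independent standard normal vectors and let $0<s<1$. Let $\psi$ take values in $[0,1]$, with $\mathbb E\psi(z)\ge\delta>0$. Then, with probability at least $1-\delta$,*
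$$
\mathbb E\big[\psi(sz+\sqrt{1-s^2}\,z_1)\mid z\big]\ge\delta^{2/(1-s)}.
$$

*Proof.* Reverse hypercontractivity (Borell, 1982) states that, for nonnegative $\psi_1,\psi_2$,
$$
\mathbb E[\psi_1(z)\psi_2(sz+\sqrt{1-s^2}z_1)]\ge\big(\mathbb E\psi_1(z)^{1-s}\ \mathbb E\psi_2(z)^{1-s}\big)^{1/(1-s)}.
$$
Let $\psi_1$ indicate the set where the conclusion fails, and let $\psi_2=\psi$. If that set had probability at least $\delta$, the right side would be at least $\delta^{2/(1-s)}$, while the left side would be smaller. ∎

For a prior on $\theta$ and the observation $w=\theta+z$, denote the posterior risk by
$$
\mathcal V(w)=\mathbb E\big[\|\Gamma(\theta-\mathbb E[\theta\mid w])\|^2\mid w\big].
$$

**Lemma 9.** *Fix $0<\epsilon<1$. For $N\ge N_1(\epsilon,C_0)$, every star-shaped $\Theta$ carries a finitely supported prior with*
$$
\mathbb P\{\mathcal V(w)<\mathcal R(\Theta)-\epsilon N\}\le\epsilon .
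$$

*Proof.* Write $\mathcal R=\mathcal R(\Theta)\le C_0N$. We may assume $\mathcal R>\epsilon N$. Define $s_0$ by $1-s_0^2=\epsilon/(4C_0)$. At noise level $s_0$, the minimax risk over $s_0\Theta$ is $s_0^2\mathcal R$.

For quadratic loss, the minimax risk is the supremum of the Bayes risks of finitely supported priors (Johnstone, 2019, Chapter 4 and Appendix A). So there is a finite set $\Theta_0\subset s_0\Theta\subset\Theta$ whose minimax risk at noise level $s_0$ is at least
$$
\mathcal R-\epsilon N/4-1. \tag{13}
$$

Suppose that no prior on $\Theta_0$ has the stated property. Call a loss of at most $\mathcal R-\epsilon N/2$ a *success*. By Markov's inequality applied to the posterior, the posterior mean succeeds at unit noise with probability at least $\epsilon^2/(2C_0)$, for every prior on $\Theta_0$.

The vectors of success probabilities of randomized estimators form a convex subset of $[0,1]^{\Theta_0}$. By separation, some randomized estimator $\hat\theta$ succeeds with probability at least $\epsilon^2/(4C_0)$ at every point of $\Theta_0$. Fix $0<\delta\le\epsilon^2/(4C_0)$.

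Choose $s_1\in(s_0,1)$, and define $s_2$ by $s_1^{-2}+s_2^{-2}=s_0^{-2}$. By adding and subtracting multiples of an independent Gaussian vector, split an observation at noise level $s_0$ into independent observations $w_1,w_2$ at levels $s_1,s_2$.

Take as candidates $w_1$ itself and the $N$ vectors $\hat\theta(w_1+\sqrt{1-s_1^2}\,z_l)$, with independent $z_l$ and independent seeds. By Lemma 8, some candidate succeeds with probability at least $1-\delta-o(1)$. The squared loss of $w_1$ has mean at most $3q^2$. By the Cauchy–Schwarz inequality, the best candidate has expected loss at most
$$
\mathcal R-\epsilon N/2+CN\sqrt{\delta+o(1)}.
$$

Now choose the candidate closest to $w_2$ in the seminorm $\|\Gamma\cdot\|$. Expanding the squares shows that its root loss exceeds the best root loss by at most $2s_2$ times the maximum of $N+1$ conditionally centered Gaussians, each of variance at most one. This adds $O(\sqrt{N\log N})$ to the risk.

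For small $\delta$ and large $N$, the resulting risk is below $\mathcal R-\epsilon N/3$ throughout $\Theta_0$. This contradicts (13). ∎

### Proof of Theorem 6(a)

*Step 1: reduction.* Fix $\epsilon$ and let $\rho=b/\sqrt{n^*(\Theta)}$, so that $\rho^2=O(1/N)$. Set $\tau=\sigma_j=1$ and draw $\theta$ from the prior of Lemma 9. We compare $\beta_j=0$ with the equal mixture of $\beta_j=\pm\rho$. In each case we take $\sigma^2=1-\beta_j^2$ and $\beta_{-j}=\tilde\mu+B\theta-\beta_ja$.

If $a$ is known, the data are equivalent to $(x_0,v,y_0,w)$. Otherwise, draw $B^{-1}a$ independently from $\mathcal N(0,AI)$. The data then contain two further parts. One is the residual of $\tilde x$ on $\tilde Z$, which is independent noise. The other consists of
$$
\gamma_i'U_i^\top x+\gamma_i\tilde U_i^\top\tilde x=\sqrt{1+l_i^2}\,(B^{-1}a)_i+\big(\gamma_i'U_i^\top\xi+\gamma_i\tilde U_i^\top\tilde\xi\big),\qquad i\le q,
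$$
where the source terms are absent for $i>d$. For fixed $N$, deleting the term in large parentheses changes the joint law by a total variation distance that tends to zero as $A\to\infty$. After the deletion, this part is also independent noise.

It therefore suffices to bound the average power of randomized tests based on $(x_0,v,y_0,w)$ with size at most $\alpha+o(1)$.

*Step 2: a Gaussian approximation.* The law of $(\theta,z,y_0)$ is the same under all three values of $\beta_j$. By Lemma 1, under $\beta_j=\pm\rho$ the conditional law of $(x_0,v)$ is Gaussian with mean $\pm\rho(y_0,\Gamma z)$ and a diagonal covariance between $(1-\rho^2)I$ and $I$. Here $v$ is restricted to its first $d$ coordinates. Replacing the covariance by $I$ costs $O(\rho^2\sqrt n)=o(1)$ in total variation.

We next replace $z$ by $\bar z=\mathbb E[z\mid w]$. Given $(y_0,w)$, the $\chi^2$-divergence of the Gaussian mixture from $\mathcal N(\pm\rho(y_0,\Gamma\bar z),I)$ equals $\mathbb E[e^{O}\mid w]-1$, where
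$$
O=\rho^2\langle\Gamma(z-\bar z),\Gamma(z^*-\bar z)\rangle
$$
and $z,z^*$ are independent posterior draws. Such overlaps are known to concentrate in Bayes-optimal models (see Barbier, 2021). We give a direct bound.

Let $\bar\theta(w)=\mathbb E[\theta\mid w]$. Its Jacobian is $\Sigma_w=\operatorname{Cov}(z\mid w)$, and $\bar\theta-\theta=z-\bar z$. All its derivatives are bounded because the prior has finite support. Integrating by parts twice, with $\Delta$ the Laplacian,
$$
\mathbb E\big[\|\bar\theta-\theta\|^2(\|z\|^2-q)\big]=2\,\mathbb E\|\Sigma_w\|_F^2+2\,\mathbb E\langle\bar\theta-\theta,\Delta\bar\theta\rangle=2\,\mathbb E\|\Sigma_w\|_F^2 .
$$
The last step uses $\mathbb E[\bar\theta-\theta\mid w]=0$. By the Cauchy–Schwarz inequality the left side is $O(q^{3/2})$. Hence $\mathbb E[O^2]\le\rho^4\,\mathbb E\|\Sigma_w\|_F^2\to0$.

Also $|O|\le\rho^2(\|z\|^2+\|z^*\|^2+2\|\bar z\|^2)$. Hölder's and Jensen's inequalities give $\mathbb Ee^{2O}\le\mathbb Ee^{8\rho^2\|z\|^2}$, which is bounded. So $e^O$ is uniformly integrable and $\mathbb Ee^O\to1$. This replacement therefore also costs $o(1)$ in total variation.

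*Step 3: the power bound.* In the approximating model, the likelihood ratio under the null has the law of $\Lambda(\rho^2\mathcal I)$, where
$$
\Lambda(s)=e^{-s/2}\cosh(\sqrt s\,Y),\qquad \mathcal I=\|y_0\|^2+\|\Gamma\bar z\|^2,
$$
and $Y$ is independent of $\mathcal I$. As in the identity of Brown (1971) between Fisher information and Bayes risk,
$$
\mathcal I=\|y_0\|^2+\mathbb E[\|\Gamma z\|^2\mid w]-\mathcal V(w)=N+p-\mathcal V(w)+o_P(N).
$$
Put $b_1=b\sqrt{1+2\epsilon}$. By Lemma 9, $\rho^2\mathcal I\le b_1^2$ with probability at least $1-\epsilon-o(1)$.

For $K>0$, the function $s\mapsto\mathbb E(\Lambda(s)-K)_+$ is at most one. It is nondecreasing, because $\Lambda(s)$ has the marginal laws of a Brownian martingale. The average power of any test of size $\alpha+o(1)$ is thus at most
$$
K\alpha+\mathbb E(\Lambda(b_1^2)-K)_++\epsilon+o(1).
$$
Take $K=e^{-b_1^2/2}\cosh(b_1\sqrt\lambda)$. Since $\alpha\to\Pi(0)$, the first two terms converge to $\Pi(b_1)$. The infimum over $\mathcal A$ is at most the average power. Letting $\epsilon\downarrow0$ completes the proof. ∎

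### Proof of Theorem 6(b)

Write $\mathcal R=\mathcal R(\Theta)$, and choose $\hat\theta$ with risk at most $\mathcal R+1$ on $\Theta$. By Markov's inequality, its loss is at most $\mathcal R+1+N/M$ with probability at least $1/(3C_0M)$.

Let $w^+=U^\top(y^+-Z\tilde\mu)$. Both $w^+$ and $\hat\sigma$ are functions of $y^+$. With independent standard normal vectors $g_l$, take the library
$$
\tilde\mu+s\,B\,\hat\theta\Big(\frac{w^++\hat\sigma g_l/M}{s}\Big),\qquad s\in\Big\{\frac{i\hat\sigma}{N^2}:1\le i\le2N^2\Big\},\quad 1\le l\le e^{N^{1/4}} .
$$

Use units with $\sigma_j=1$ and condition on $y_0$. With probability $1-o(1)$ we have $0.9\le\hat\sigma\le1.1$. Put $\vartheta=\hat\sigma/M$ and $s_*=\sqrt{1+2\vartheta^2}$. Some grid point $s$ lies in $[s_*,s_*+2/N^2]$.

For this $s$, the argument of $\hat\theta$ has law $\mathcal N(\theta/s,(s_*/s)^2I)$. This law is within $O(N^{-3/2})$ of $\mathcal N(\theta/s,I)$ in total variation, and $\theta/s\in\Theta$. Each corresponding library member therefore has loss at most
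$$
s^2(\mathcal R+1+N/M)=\mathcal R+o(N)
$$
with probability at least $\delta=1/(4C_0M)$.

The noise in $w^+$ and the noise in $w^++\vartheta g_l$ have correlation
$$
\sqrt{\frac{1+\vartheta^2}{1+2\vartheta^2}}\le1-\frac1{4M^2}.
$$
By Lemma 8, with probability at least $1-\delta$, the success probability given $w^+$ is at least $\delta^{8M^2}\ge\exp(-CN^{1/10}\log N)$. The $\lfloor e^{N^{1/4}}\rfloor$ trials are conditionally independent. Hence $\mathcal L_*\le\mathcal R+o(N)$ with probability $1-o(1)$, uniformly over $\Theta$. Theorem 5 now gives the claim.

The union of $e^{N^{1/4}}$ such libraries has at most $2N^2e^{2N^{1/4}}\le e^{\sqrt N}$ members, which proves the last statement. ∎
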